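# Approximating the Geometric Densest Subtensor of Fixed Order $N$ in Near-Linear Memory: One Pass without Deletions, Exactly $N$ with Them

Claude

*Autonomous unpublished manuscript*

## Abstract

How many times must a tensor be read to find a near-densest subtensor, when memory holds little more than one word per attribute value? How does the answer depend on the density measure? The disk-based method D-Cube has a guarantee only for arithmetic average mass. For geometric average mass, the streaming guarantees we know of are limited to matrices.

We determine the exact number of passes. Fix the order $N\ge2$, let each attribute have $L$ values, and let the entries be nonnegative integers given by updates of total size $\mathrm{poly}(L)$. For geometric average mass we prove the following.

1. **One pass without deletions:** a randomized algorithm finds a $(1+\varepsilon)$-approximation in $L\,\mathrm{polylog}\,L$ bits, for every fixed $\varepsilon>0$.
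2. **$N$ passes with deletions:** the same accuracy and memory are attainable.
3. **No fewer:** with deletions, $N-1$ passes and $L^{1+\gamma}$ bits cannot find even an $L^{\gamma}$-approximation, where $\gamma=(16N)^{-N}$.

The results extend to a class of concave homogeneous size penalties, with $N$ replaced by a combinatorial *depth* of the penalty and $\gamma$ by another positive constant. The $j$-th Maclaurin mean has depth $j$.

## 1 Introduction

Suppose that a tensor can only be scanned, and that memory is roughly proportional to the sum of its side lengths. How many scans does it take to find a dense subtensor?

Shin, Hooi, Kim, and Faloutsos [1] posed this problem to detect coordinated fraud in data too large for memory. Their method, D-Cube, is built to keep the number of scans small. For an $N$-way tensor with sides at most $L$ and a parameter $\theta>1$, it makes $O(N\log_\theta L)$ scans and gives a $\theta N$-approximation for arithmetic average mass $\rho_{ari}$.

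The network attacks and Wikipedia bots that they list were found with another measure, geometric average mass $\rho_{geo}$. It favors lopsided blocks, such as a few accounts acting on thousands of pages. D-Cube has no guarantee for it. Uniform sampling, which handles $\rho_{ari}$, also fails for $\rho_{geo}$, because the best block may hold too small a share of the tuples.

We show that the cost of $\rho_{geo}$ depends sharply on whether tuples can be deleted, as they are in the tensor streams of [3]. Without deletions, one pass is enough for every fixed order. With deletions, each attribute costs exactly one pass.

**Table 1.** Guarantees for $\rho_{geo}$, for fixed $N$ and $\varepsilon$. The streaming rows use $L\,\mathrm{polylog}\,L$ bits.

| Method | Order | Ratio | Passes |
|---|---|---|---|
| D-Cube [1] | any | none | $O(N\log_\theta L)$ |
| Bahmani et al. [6] | 2 | $2+\varepsilon$ | $O(\log L)$ |
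| Mitrović and Pan [9] | 2 | $1+\varepsilon$ | 1, no deletions |
| Chen et al. [10] | any | $1+\varepsilon$ | in memory |
| **Theorems 1 and 2** | any | $1+\varepsilon$ | 1 without deletions, $N$ with them |
| **Theorem 3** | any | even $L^\gamma$ | at least $N$ with deletions |

### 1.1 Our Contributions

We study densities of the form mass divided by a *ranked size function* (Definition 1). Such a function has a *depth* $h\le N$, which is $1$ for $\rho_{ari}$ and $N$ for $\rho_{geo}$. For fixed $N$ and polynomially bounded integer updates, we obtain the following.

- **Few passes:** Our randomized method, Strata, finds a $(1+\varepsilon)$-approximation in near-linear memory. It takes one pass without deletions and $h$ passes with them (Theorems 1 and 2).
- **Exactly optimal:** With deletions, an algorithm making $h-1$ passes needs $L^{1+\Omega(1)}$ bits, even for a small polynomial approximation ratio (Theorem 3). This is the main result.
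- **Price of a pass:** For $\rho_{geo}$, the best memory exponent with $N-1$ passes is $1+N^{-(1+o(1))N}$ (Theorems 3 and 4).
- **Distributed:** On static data, MapReduce programs that aggregate by near-linear-size sums, as D-Cube does, need exactly $h$ rounds (Corollary 1).

The lower bounds concern finding a subtensor, not estimating its density. The suspiciousness and entry-surplus measures of [1] are outside our class. Our polylogarithmic factors grow exponentially with $N$, and we report no experiments.

### 1.2 Related Work

**Dense Subgraph Detection.** For $N=2$, $\rho_{geo}$ is the directed density of Kannan and Vinay [4]. Charikar [5] linearized it by guessing the ratio of the sides. For undirected density, uniform sampling gives a $(1+\varepsilon)$-approximation in one pass with deletions [7, 8]. Our depth-one case is essentially their argument.

The closest algorithmic work is by Mitrović and Pan [9]. They solve the directed case in two passes by peeling once and then sampling. They also solve it in one insertion-only pass by dropping the first edges at each vertex of one side. Algorithms 2 and 3 start from these two ideas. For $N\ge3$, peeling one attribute invalidates the size bounds obtained for the others. We handle this by cascading the filters and by peeling to completion inside a sample.

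**Dense Subtensor Detection.** The measures $\rho_{ari}$ and $\rho_{geo}$ come from [2]. Chen et al. [10] give an in-memory approximation scheme for the geometric density of meta-path instances of fixed length. Like them, we cover the possible shapes by a logarithmic grid.

**Streaming Lower Bounds.** Our instance draws on multi-party tree pointer jumping [12] and on the use of deletions to hide structure [13]. Its two-level case is close to Konrad's problem of reporting a frequent element with witnesses [14]. Assadi, Kol, and Zhang [15] introduced augmented tree pointer chasing for multi-pass bounds with deletions. Assadi et al. [16] used hierarchical instances to show that approximate matching takes $\Theta(\log\log n)$ passes with deletions. Both arguments have two players and determine the number of passes up to a constant factor. To count passes exactly, we give each level its own player and compare relevant subtrees with surviving decoys.

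### 1.3 Organization of the Paper

Section 2 defines the problem. Section 3 presents and analyzes Strata. Section 4 proves its optimality, and Section 5 concludes.

## 2 Preliminaries and Problem Definition

### 2.1 Notations and Concepts

Write $[L]=\{1,\dots,L\}$. A *relation* $R$ is a multiset of tuples in $[L]^N$, where $N\ge2$. A tensor entry of value $X$ stands for $X$ copies of its tuple. A *subtensor* $B$ is given by nonempty sides $B_1,\dots,B_N\subseteq[L]$ and contains the tuples of $R$ in their product.

**Table 2.** Symbols.

| Symbol | Meaning |
|---|---|
| $\lvert B\rvert$ | the vector $(\lvert B_1\rvert,\dots,\lvert B_N\rvert)$ |
| $M_B$ | mass of $B$: its number of tuples, with multiplicity |
| $M_Q,\ M^Q_B$ | mass of a sub-multiset $Q\subseteq R$, and of its part in $B$ |
| $B^*,\ M^*,\ \rho^*$ | a densest subtensor, its mass, and its density |

A *stream* is a sequence of updates, each adding an integer to the count of a tuple. Counts never become negative, and the final relation is nonempty. The absolute values of the updates sum to at most a known bound $U$, with $L\le U\le L^{O(1)}$. Each pass reads the same stream.

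Asymptotic notation is for $L\to\infty$, with $N$ and the density measure fixed. We write $\tilde O$ to hide factors polylogarithmic in $L$.

### 2.2 Density Measures

Let $\varphi:2^{[N]}\to[0,1]$ be nondecreasing, with $\varphi(\emptyset)=0$, $\varphi([N])=1$, and $\varphi(\{n\})>0$ for all $n$. For $x\in\mathbb R_{>0}^N$, choose a permutation $\pi$ with $x_{\pi(1)}\ge\dots\ge x_{\pi(N)}$ and put

$$F(x)=\prod_{i=1}^N x_{\pi(i)}^{\ \varphi(\pi([i]))-\varphi(\pi([i-1]))}.$$

The way ties are broken does not matter, and $F$ is homogeneous of degree one.

**Definition 1 (Ranked Size Function).** A function $f:\mathbb R_{>0}^N\to\mathbb R_{>0}$ is *ranked* if it is nondecreasing, concave, and homogeneous of degree one, and $F/C\le f\le CF$ for some such $\varphi$ and some constant $C\ge1$. Its density measure is $\rho(B)=M_B/f(|B|)$.

Thus $\varphi(S)$ is the exponent at which $f$ grows when the sides in $S$ grow together. In particular, $f$ determines $\varphi$.

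**Definition 2 (Depth).** The *depth* $h$ of $f$ is the largest length of a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_h=[N]$ along which $\varphi$ strictly increases.

**Example 1 (Means).** The arithmetic mean gives $\rho_{ari}$. It has $\varphi(S)=1$ for $S\neq\emptyset$, and depth $1$. The geometric mean gives $\rho_{geo}$. It has $\varphi(S)=|S|/N$, $C=1$, and depth $N$.

Between them lie the Maclaurin means $(e_j(x)/\binom Nj)^{1/j}$, where $e_j$ is the $j$-th elementary symmetric polynomial. They are concave [18], and have $\varphi(S)=\min(|S|,j)/j$ and depth $j$. For a relation (user, page, date), the mixed mean $\sqrt{x_3(x_1+x_2)/2}$ has depth $2$.

### 2.3 Problem Definition

**Problem 1 (Densest Subtensor in a Stream).** **(1) Given:** a stream, a ranked size function, and a ratio $\kappa>1$. **(2) Find:** the sides of a *$\kappa$-approximation*, that is, a subtensor $B$ with $\rho(B)\ge\rho^*/\kappa$.

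As in [1], one obtains $k$ subtensors by solving Problem 1 $k$ times, ignoring the tuples in the subtensors already found. Each guarantee then refers to the remaining relation.

## 3 Proposed Method

Strata guesses the average mass per value of each attribute in $B^*$. It uses the guess to shrink $R$ until a near-linear sample is accurate enough, and then optimizes over that sample.

### 3.1 Algorithm

For $1/L\le\varepsilon\le1$, set

$$\alpha=\min_n\varphi(\{n\}),\qquad \delta=\frac{\varepsilon}{12N^3},\qquad \Lambda=\left\lceil\frac{\ln\log_2U}{\alpha}\right\rceil,$$

$$\Gamma=2\left(\frac{4C^2\Lambda}{\delta}\right)^{1/\alpha},\qquad \sigma=\left\lceil\frac{12\,\Gamma L\ln L}{\delta^2}\right\rceil .$$

A *threshold vector* $w$ has $N$ entries, all integer powers of two in $[1/(2L),U]$, and takes at most $h$ distinct values. We write $\omega=\min_n w_n$.

A *sample* of $Q$ consists of independent uniform draws from $Q$, with equal weights summing to $M_Q$. Let $\widehat M_B$ be the sample weight in $B$. A sample is *$\tau$-fine* if each weight is at most $\delta^2\tau/(12\ln L)$. A sample of size $\sigma$ is $\tau$-fine whenever $M_Q\le\Gamma L\tau$.

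Without deletions, we draw samples by reservoir sampling. With deletions, we use the $\ell_1$-sampler of Jayaram and Woodruff [17]. For any constant $c$, it is a linear sketch of $\mathrm{polylog}\,L$ bits whose output is within total variation distance $L^{-c}$ of a uniform draw from $Q$. We take $c$ so large that these errors sum to $O(L^{-2})$, and ignore them from now on.

**Algorithm 1 (Strata).**

1. For all threshold vectors $w$ in parallel, run Algorithm 2 if the stream is insertion-only, and Algorithm 3 otherwise.
2. Run Algorithm 4 on each sample returned.
3. Output a candidate with the largest score.

**Algorithm 2 (Shrinking without deletions).**

1. Create $\Lambda$ filters in series. Each has a counter for every value of every attribute.
2. Send each copy of each tuple to the first filter.
3. When a tuple reaches a filter, increment its $N$ counters there. Forward it if, for every $n$, its $n$-th counter now exceeds $\delta w_n/\Lambda$. Otherwise drop it.
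4. Let $Q$ be the output of the last filter. Maintain $M_Q$ and a sample of $Q$ of size $\sigma$.
5. Return the sample if $0<M_Q\le\Gamma L\omega$. Otherwise abandon $w$.

**Algorithm 3 (Shrinking with deletions).** Let $\tau_1>\dots>\tau_p=\omega$ be the distinct entries of $w$. Start with the subtensor $Q$ whose sides are all $[L]$. For $j=1,\dots,p$:

1. In one pass, compute $M_Q$ and a fresh sample of $Q$ of size $\sigma$. Abandon $w$ unless $0<M_Q\le\Gamma L\tau_j$.
2. If $j=p$, return the sample.
3. Otherwise *peel* the attributes in $I=\{n:w_n\ge\tau_j\}$. That is, while some value $a\in Q_n$ with $n\in I$ has sample weight less than $2N\delta w_n$ within the current $Q$, remove $a$ from $Q_n$.

**Algorithm 4 (Extraction).** Let $y$ range over the vectors in $[1,2L]^N$ whose entries are powers of $1+\delta$. Let $\lambda$ range over the powers of $1+\delta$ in $[1/(2f(\mathbf 1)),\,U/f(\mathbf 1)]$. For each pair:

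1. Choose $g\ge0$ such that $f(x)\le\langle g,x\rangle$ for all $x$, and $\langle g,y\rangle\le(1+\delta)f(y)$.
2. Maximize $\widehat M_B-\sum_n(\delta\omega+\lambda g_n)|B_n|$ over all choices of sides, allowing empty ones.
3. If the maximum is positive, record the maximizer as a candidate with score $\lambda$.

In step 1, a supergradient of $f$ at $y$, rounded up slightly, will do. Indeed, homogeneity forces a supergradient to satisfy $\langle g,y\rangle=f(y)$, and hence $f(x)\le\langle g,x\rangle$.

Step 2 is a minimum-cut computation in the manner of [11]. Join a source to each sample point with capacity equal to its weight. Join each point to its $N$ values with infinite capacity. Join each value of attribute $n$ to a sink with capacity $\delta\omega+\lambda g_n$.

### 3.2 Analyses

#### 3.2.1 Complexity Analyses

**Theorem 1 (Passes and Memory).** *Let $f$ be ranked with depth $h$. Strata makes one pass without deletions and at most $h$ passes with deletions. It uses $L\,(\varepsilon^{-1}\log L)^{O(N+1/\alpha)}$ bits. Given the vectors $g$, which do not depend on the data, it runs in polynomial time.*

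*Proof.* There are $O(\log^NL)$ threshold vectors. Each needs $O(\Lambda NL)$ counters and $\sigma$ samplers. The cut problems have size $O(N\sigma)$ and are solved one at a time. ∎

For $\rho_{geo}$ we have $1/\alpha=N$, and the gradient is $g_n=f(y)/(Ny_n)$.

#### 3.2.2 Accuracy in Dense-Subtensor Detection

Write $1/w$ for the vector of reciprocals. Call $w$ *correct* if

$$w_n|B^*_n|\le M^*\ \text{ for all }n,\qquad\text{and}\qquad \rho^*F(1/w)\le4C. \tag{1}$$

**Lemma 1 (A Correct Guess).** *Some threshold vector is correct and satisfies $\max_n w_n\le2L\omega$.*

*Proof.* Renumber the attributes so that $|B^*_1|\ge\dots\ge|B^*_N|$. Call $i$ a jump if $\varphi([i])>\varphi([i-1])$. The index $1$ is a jump, and there are at most $h$ jumps.

Let $y_n$ be $|B^*_i|$ rounded up to a power of two, where $i$ is the last jump with $i\le n$. Then $y$ is nonincreasing and $y\ge|B^*|$. Only jumps have nonzero exponents in $F$, so $F(y)\le2F(|B^*|)$.

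Let $\mu$ be $M^*$ rounded down to a power of two, and put $w_n=\mu/y_n$. The first part of (1) holds, and $F(1/w)=F(y)/\mu\le4Cf(|B^*|)/M^*=4C/\rho^*$. The last claim follows from $1\le y_n\le2L$. ∎

The next lemma explains why shrinking works. A subtensor whose sides obey the guessed proportions has mass growing sublinearly with its scale, because its longest side cannot exceed $L$.

**Lemma 2 (Mass Bound).** *Let $w$ be correct and $m>0$. If $|B_n|\le m/w_n$ for all $n$, then*

$$M_B\le4C^2\,m^{1-\alpha}(L\omega)^\alpha .$$

*Proof.* Put $z_n=\min(L,m/w_n)$. One permutation sorts both $z$ and $m/w$. The ratio of their largest entries is $\min(1,L\omega/m)$, and that entry has exponent at least $\alpha$ in $F$. Hence $F(z)\le mF(1/w)(L\omega/m)^\alpha$. Now use $M_B\le\rho^*f(z)\le C\rho^*F(z)$ and (1). ∎

**Lemma 3 (Sampling).** *Fix $Q$, a nonempty $I\subseteq[N]$, and sides $B_n$ for $n\notin I$. With probability $1-O(L^{-3})$, a $\tau$-fine sample of $Q$ satisfies*

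$$|\widehat M_B-M^Q_B|\le\delta M^Q_B+\delta\tau\sum_{n\in I}|B_n|$$

*for all choices of the remaining sides.*

*Proof.* The claim is trivial if a side is empty. Otherwise fix $B$ with $\sum_{n\in I}|B_n|=k$. Let $\nu$ be the weight of a sample point, $X$ the number of points in $B$, and $t=\delta(M^Q_B+\tau k)/\nu$. Since $\mathbb EX\le t/\delta$, the Chernoff bound gives

$$\Pr[|X-\mathbb EX|>t]\le2e^{-t^2/(2\mathbb EX+t)}\le2e^{-\delta t/3}\le2L^{-4k}.$$

Sum over the at most $(NL)^k$ choices of $B$, and over $k\ge1$. ∎

**Lemma 4 (The Cascade).** *For correct $w$, the relation $Q$ in Algorithm 2 satisfies $M_Q\le\Gamma L\omega$ and $M^Q_{B^*}\ge(1-N\delta)M^*$.*

*Proof.* Charge each dropped tuple to a counter that was too small. A counter of attribute $n$ is charged at most $\delta w_n/\Lambda$ times. So $B^*$ loses mass at most $\sum_n\delta w_n|B_n^*|\le N\delta M^*$ over all filters.

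Let $m_0=M_R$, and let $m_i$ be the mass leaving filter $i$. At most $\Lambda m_{i-1}/(\delta w_n)$ counters of attribute $n$ ever exceed their threshold in that filter. Apply Lemma 2 to the subtensor formed by those values. With $W=\Gamma L\omega/2\ge1$, it gives

$$m_i\le4C^2(\Lambda m_{i-1}/\delta)^{1-\alpha}(L\omega)^\alpha\le m_{i-1}^{1-\alpha}W^\alpha .$$

Therefore $m_\Lambda/W\le U^{(1-\alpha)^\Lambda}\le2$. ∎

**Lemma 5 (One Peeling Pass).** *Let $w$ be correct, and let $w_n\ge\tau$ for all $n\in I$. Peel $I$ using a $\tau$-fine sample of a subtensor $Q$, and call the result $Q'$. With probability $1-O(L^{-3})$:*

- *(a) if $M_{Q'}>0$, then $|Q'_n|\le M_{Q'}/(\delta w_n)$ for all $n\in I$;*
- *(b) $M_{B^*\cap Q'}\ge M_{B^*\cap Q}-4N^2\delta M^*$.*

*Proof.* (a) When peeling stops, $\widehat M_{Q'}\ge2N\delta w_n|Q'_n|$ for every $n\in I$. So $\delta\tau\sum_{n\in I}|Q'_n|\le\widehat M_{Q'}/2$. Lemma 3, with the sides $Q_n$ fixed for $n\notin I$, gives $\widehat M_{Q'}\le(1+\delta)M_{Q'}+\widehat M_{Q'}/2$. Thus $\widehat M_{Q'}\le4M_{Q'}$, and (a) follows from $N\ge2$.

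(b) A sample point in $B^*$ is lost only when one of its own values is removed. The lost weight is therefore at most $\sum_n2N\delta w_n|B_n^*|\le2N^2\delta M^*$. Apply Lemma 3 with the sides $B_n^*\cap Q_n$ fixed for $n\notin I$. By (1), the estimates for $B^*\cap Q$ and $B^*\cap Q'$ each have error at most $(N+1)\delta M^*$. The three terms sum to at most $4N^2\delta M^*$. ∎

**Theorem 2 ($(1+\varepsilon)$-Approximation Guarantee).** *For every ranked $f$ and $1/L\le\varepsilon\le1$, Strata returns a $(1+\varepsilon)$-approximation with probability $1-O(L^{-2})$.*

*Proof.* Lemmas 3 and 5 are used only polylogarithmically many times, so we may assume that their conclusions always hold.

*Shrinking.* We claim that a correct $w$ is not abandoned and ends with $M^Q_{B^*}\ge(1-4N^3\delta)M^*$. For Algorithm 2, this is Lemma 4. For Algorithm 3, Lemma 5(b) bounds the loss and keeps the mass positive. It remains to check that $M_Q\le\Gamma L\tau_j$ in pass $j$.

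For $j=1$, apply Lemma 2 with $m=L\tau_1$. Next let $Q'$ be the result of pass $j$, and suppose $M_{Q'}>L\tau_{j+1}$, since otherwise we are done. Then $|Q'_n|\le L\le M_{Q'}/(\delta w_n)$ for $n\notin I$. Lemma 5(a) gives the same bound on $|Q'_n|$ for $n\in I$. Lemma 2 with $m=M_{Q'}/\delta$ now yields

$$M_{Q'}\le(4C^2/\delta)^{1/\alpha}L\omega\le\Gamma L\tau_{j+1}.$$

*Scores are reliable.* Every returned sample is $\omega$-fine, whether or not $w$ is correct. By Lemma 3 with $I=[N]$, a candidate $B$ with score $\lambda$ satisfies

$$(1+\delta)M_B\ge\widehat M_B-\delta\omega\sum_n|B_n|>\lambda\langle g,|B|\rangle\ge\lambda f(|B|).$$

So $\rho(B)\ge\lambda/(1+\delta)$.

*Some score is large.* Take a correct $w$ and a grid point with $|B^*|\le y\le(1+\delta)|B^*|$. Then $\langle g,|B^*|\rangle\le(1+\delta)^2f(|B^*|)$. By Lemma 3 and (1), the objective of Algorithm 4 at $B^*$ is at least

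$$\big(1-(4N^3+2N+1)\delta\big)M^*-\lambda(1+\delta)^2f(|B^*|).$$

Consider the largest power $\lambda$ of $1+\delta$ for which this is positive. It lies in $[\rho^*/2,\rho^*]$, so Algorithm 4 tries it. Hence the output has density at least

$$\frac{1-(4N^3+2N+1)\delta}{(1+\delta)^4}\,\rho^*\ge(1-6N^3\delta)\rho^*\ge\frac{\rho^*}{1+\varepsilon}.\qquad∎$$

### 3.3 MapReduce Implementation

In an *additive round*, a driver chooses a map from tuples to a finite abelian group. It receives the sum of the images of all tuples in $R$. The map may depend on random bits and on earlier answers, and the cost of the round is the bit length of its answer.

D-Cube fits this model. Its masses and attribute-value masses are sums, and its filters can be folded into the map.

Each pass of Algorithm 3 is also an additive round, because counters and $\ell_1$-samplers are linear. Mappers sketch the tuples lying in the current $Q$, and combiners and reducers add the sketches. For fixed $\varepsilon$, Strata therefore takes $h$ additive rounds of cost $\tilde O(L)$.

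## 4 Optimality and Discussion

This section answers three questions.

- **Q1. Passes:** Can any algorithm use fewer than $h$ passes when there are deletions?
- **Q2. Memory:** How much memory does it take to save one pass?
- **Q3. Rounds:** Can an additive MapReduce program use fewer than $h$ rounds?

### 4.1 Q1. Passes

**Theorem 3 (Pass Lower Bound).** *Let $f$ be ranked. Let $\emptyset=S_0\subset\dots\subset S_\ell=[N]$, with $\ell\ge2$, be a chain on which every increment of $\varphi$ is at least $1/q$, for an integer $q$. Put $\gamma=(16q)^{-\ell}$.*

*There is a distribution on streams of at most $2L^3$ unit insertions and deletions with the following property. Every randomized algorithm with $\ell-1$ passes and $L^{1+\gamma}$ bits finds an $L^\gamma$-approximation with probability $o(1)$.*

We can always take $\ell=h$ when $h\ge2$. For $\rho_{geo}$, take $\ell=q=N$. The algorithm may use unlimited computation and a free read-only random string. Note that $q\ge\ell\ge2$.

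The instance is a forest with $\ell$ levels. Most nodes keep one random child, while a few heavy nodes keep all their children. The dense block consists of the leaves reached through heavy nodes only. A pass can discover the relevant heavy nodes on one level. But the next level goes by earlier in the stream, when the relevant subtrees still look like the far more numerous ones kept at random.

#### 4.1.1 The Instance

**Parameters.** Let $A$ be a large integer, and put

$$A_\ell=A^2,\qquad A_j=A_{j+1}^{16q}\ \ (j<\ell),\qquad L=A\cdot A_1^{3q}.$$

We rule out ratio $A$ with $s=AL$ bits for these values of $L$. This suffices, because $L=A^{e}$ with $e=1+6q(16q)^{\ell-1}<1/\gamma$. For any other large $L$, take $A=\lfloor L^{1/e}\rfloor$, use only $A^e=(1-o(1))L$ values, and discard unused values from the output.

Define the integers

$$T_j=L/A_j^{3q}\ \ (j\le\ell),\qquad K_j=LA_j\ \ (j<\ell),\qquad K_\ell=T_\ell,\qquad d_j=1+K_{j+1}/T_j\ \ (j<\ell).$$

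Then $T_1=A$, $T_{j+1}/T_j\ge A$, and $K_{j+1}\le K_j$. Also $d_j\le A_j^{4q}$ and $\prod_{i\ge j}A_i\le A_j^{5/4}$, so

$$d_jd_{j+1}\cdots d_{\ell-1}\le A_j^{5q}. \tag{2}$$

**The forest.** Level $1$ has $K_1$ nodes. Each node on level $j<\ell$ has $d_j$ children. The leaves form level $\ell$, and by (2) there are at most $L^3$ of them. We make the following independent choices.

- Every node receives a uniform *label* in $[L]$.
- Every internal node $u$ picks a uniform child $c_u$.
- Every internal node on level $j$ is *heavy* with probability $T_j/K_j$.

A heavy node keeps all its children. Any other internal node $u$ keeps $c_u$ and *discards* the rest. The *state* $x_u$ of an internal node consists of $c_u$ and whether $u$ is heavy. The state of a leaf is its label.

All nodes on level $1$ are *active*. If an internal node $u$ is active, then $c_u$ is a *decoy*. If $u$ is both active and heavy, then its other children are active. In expectation, level $j$ has $K_j$ active nodes. Let $\mathcal D_j$ be the set of decoys on level $j$, with $\mathcal D_1=\emptyset$.

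**The tuples.** Assign the attributes in $S_{\ell-j+1}\setminus S_{\ell-j}$ to level $j$, and let $\alpha_j\ge1/q$ be the corresponding increment of $\varphi$. Each leaf defines a tuple, whose attributes of level $j$ all equal the label of the leaf's ancestor on level $j$. A leaf counts as its own ancestor.

If $z_1\le\dots\le z_\ell$, and a vector has entry $z_j$ on each attribute of level $j$, then

$$f\text{ at that vector is within a factor }C\text{ of }\prod_jz_j^{\alpha_j}. \tag{3}$$

**The stream.** Players $P_\ell,P_{\ell-1},\dots,P_1$ write consecutive segments, in this order. Player $P_\ell$ inserts the tuple of every leaf. For $j<\ell$, player $P_j$ considers the subtrees rooted at the children discarded by nodes on level $j$. It deletes the tuple of each leaf in them that an earlier player has not deleted. Each player processes leaves in a fixed order.

Counts stay nonnegative, and there are at most $2L^3$ updates. The segment of $P_j$ depends only on the internal labels, the states on level $j$, and the states in the subtrees discarded by level $j$. Every surviving leaf is active or belongs to the subtree of a decoy.

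#### 4.1.2 What a Good Output Reveals

**Lemma 6 (Structure of Approximations).** *With probability $1-o(1)$, the following holds for every $A$-approximation $B$. The set $Y=\bigcap_{n\in S_1}B_n$ has size at most $A^{q+1}T_\ell$, and at least $T_\ell/A^{q+2}$ active leaves have their labels in $Y$.*

*Proof.* We write $\lesssim$ and $\gtrsim$ for inequalities up to polylogarithmic factors. Such factors are $A^{o(1)}$.

*Node counts.* The number of heavy nodes on level $1$ is binomial with mean $A$. For a node $u$ on level $j\le\ell-2$, the number of heavy children other than $c_u$ is binomial with mean $T_{j+1}/T_j\ge A$. By the Chernoff and union bounds, all these numbers are within a factor $2$ of their means with probability $1-o(1)$.

Level $j$ then has $\Theta(K_j)$ active nodes, of which $\Theta(T_j)$ are heavy if $j<\ell$. Each active heavy node on level $j$ has $O(K_i/T_j)$ active descendants on level $i>j$.

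*Label counts.* Condition on the internal states. For a fixed set $V$ of nodes, with probability $1-o(1)$ every label occurs $O((1+|V|/L)\log L)$ times in $V$. We use this for a constant number of sets.

Let $E_0$ be the set of active leaves. For $1\le r<\ell$, let $E_r$ consist of all leaves in the subtrees of $\mathcal D_{r+1}$, surviving or not. Then $|E_r|=\Theta(W_r)$, where $W_r=K_rd_{r+1}\cdots d_{\ell-1}$. The number of leaves whose ancestors on level $j$ carry any one label is

$$\lesssim\frac{T_\ell}{T_j}\ \text{ in }E_0,\qquad \lesssim\frac{W_r}{T_j}\ \text{ in }E_r\text{ if }j<r,\qquad \lesssim\frac{W_r}{L}\ \text{ in }E_r\text{ if }j\ge r. \tag{4}$$

For the first two bounds, there are $O(T_j)=O(L)$ ancestors, and the node counts bound the leaves under each. For the third, $E_r$ is divided equally among $\Omega(K_r)=\Omega(L)$ ancestors.

*Active leaves are dense.* They have mass $\Theta(T_\ell)$ and use $O(T_j)$ labels on level $j$. By (3),

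$$\rho^*\gtrsim\rho_0:=T_\ell\Big/\prod_jT_j^{\alpha_j}.$$

*Decoys are sparse.* Suppose that a subtensor $B$ contains the tuples of $m$ leaves of $E_r$. By (4), its sides on level $j$ have size $\gtrsim mT_j/W_r$ for $j<r$, and $\gtrsim mL/W_r$ for $j\ge r$. These bounds are nondecreasing in $j$, so (3) gives

$$\frac m{f(|B|)}\lesssim\rho_0\,\frac{W_r}{T_\ell}\prod_{j\ge r}\Big(\frac{T_j}{L}\Big)^{\alpha_j}\le\rho_0\,A_r^2\,A_r^{-3}\le\frac{\rho_0}{A^2}.$$

Here we used $\alpha_r\ge1/q$ and $W_r/T_\ell\le A_rA_{r+1}^{5q}A_\ell^{3q}\le A_r^2$.

*Consequences.* Let $B$ be an $A$-approximation, and let it contain the tuples of $\zeta T_\ell$ active leaves. Decoy subtrees contribute only a $o(1)$ fraction of its density. Hence

$$\zeta T_\ell/f(|B|)\gtrsim\rho_0/A. \tag{5}$$

By (4), there is a polylogarithmic $\beta$ such that the sides on level $j$ have size at least $\zeta T_j/\beta$, and $|Y|\ge\zeta T_\ell/\beta$.

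First apply (3) with $z_j=\max(1,\zeta T_j/\beta)$, using only $z_1\ge1$ on level $1$. The left side of (5) is then $\lesssim\rho_0(\zeta T_1)^{\alpha_1}$. Therefore $\zeta\gtrsim A^{-q-1}$.

Next apply (3) with $z_j=\zeta T_j/\beta$ for $j<\ell$ and $z_\ell=|Y|$. The left side of (5) is then $\lesssim\rho_0(\zeta T_\ell/|Y|)^{\alpha_\ell}$. Since $\zeta=O(1)$, we get $|Y|\lesssim A^qT_\ell$. In both bounds, one more factor $A$ absorbs the polylogarithms. ∎

#### 4.1.3 What the Passes Reveal

Fix the internal labels and the algorithm's random bits. The states remain independent, and we call the distribution of a state its *prior*. Each player receives the memory contents, runs the algorithm on its segment, and sends the resulting $s$ bits onward. Let $\Pi_r$ be the list of all messages in the first $r$ passes.

Let $0\le r<\ell$, let $H$ be a set of nodes on level $r+1$, and let $v\in H$. Consider the following experiment.

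> Keep the states outside $H$. Redraw the states in $H$ from their priors, conditioned on the following event: with the new states, $P_{r+1}$ maps each message that it actually received in passes $1,\dots,r$ to the message that it actually sent.

Define $\Delta_r(v,H)\in[0,1]$ to be the total variation distance between the law of the redrawn $x_v$ and its prior. This random variable is defined whether or not $v$ is discarded. It is determined by $H$, the states on levels at least $r+1$, and the messages received and sent by $P_{r+1}$ in the first $r$ passes.

**Lemma 7 (Posterior).** *Fix the states on levels at most $r$, and let $H$ be a set of active nodes and decoys on level $r+1$. Given $\Pi_r$ and all states outside $H$, the law of the states in $H$ is the one in the experiment. Moreover, given the states outside $H$, the entropy of $\Pi_r$ is at most $rs$ bits.*

*Proof.* Players $P_j$ with $j>r+1$ use only states on deeper levels. Players $P_j$ with $j\le r$ use only their own level and the subtrees it discards, and these contain no node of $H$. So the states in $H$ affect only the segment of $P_{r+1}$.

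By induction along the messages, changing these states preserves $\Pi_r$ exactly when the event in the experiment holds. Also, once the other states are fixed, the $r$ messages sent by $P_{r+1}$ determine $\Pi_r$. ∎

We measure what $r$ passes reveal about a typical active node on level $r+1$ by

$$\eta_r=\frac1{K_{r+1}}\ \mathbb E\sum_{v\text{ active on level }r+1}\Delta_r\big(v,\mathcal D_{r+1}\cup\{v\}\big).$$

Clearly $\eta_0=0$.

**Lemma 8 (One Level per Pass).** *For $1\le r<\ell$,*

$$\eta_r\le\sqrt{\frac{rs}{K_r}}+\frac{4K_r}{T_r}\,\eta_{r-1}.$$

*Proof.* For every node $v$ on level $r+1$, with parent $u$, put

$$H_v=\{v\}\cup\{c_{u'}:u'\ne u\text{ is active on level }r\},\qquad \Phi_v=\Delta_r(v,H_v).$$

*Step 1: active nodes.* If $v$ is active, then $H_v$ is $\mathcal D_{r+1}\cup\{v\}$ with $c_u$ removed. By Lemma 7, passing to $H_v$ amounts to conditioning on one more state. Total variation distance is convex, so

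$$K_{r+1}\eta_r\le\mathbb E\sum_{v\text{ active}}\Phi_v. \tag{6}$$

*Step 2: decoys.* If $v$ is a decoy, then $H_v=\mathcal D_{r+1}$. Condition on all states outside $\mathcal D_{r+1}$. The states of the decoys are independent, so by Lemma 7 their mutual informations with $\Pi_r$ satisfy $\sum_vI(x_v;\Pi_r)\le rs$.

By Lemma 7 and Pinsker's inequality, the conditional expectation of $\Phi_v$ is at most $\sqrt{I(x_v;\Pi_r)}$. By Cauchy–Schwarz, these sum to at most $\sqrt{rs|\mathcal D_{r+1}|}$. Since $\mathbb E|\mathcal D_{r+1}|=K_r$,

$$\mathbb E\sum_{v\text{ decoy}}\Phi_v\le\sqrt{rsK_r}. \tag{7}$$

*Step 3: comparing the two.* Fix a node $u$ on level $r$ and a child $v$, and condition on $u$ being active. Let $G$ consist of $\Pi_{r-1}$ and all states outside $\mathcal D_r\cup\{u\}$.

We claim that $G$ determines $\Phi_v$. It contains all states on levels at least $r+1$. In pass $r$, the players $P_\ell,\dots,P_{r+1}$ act before $P_r$ and use only those states. So $G$ determines the messages of $P_{r+1}$ through pass $r$. Finally, $G$ determines $H_v$, because it contains the states on levels less than $r$ and those of all active nodes $u'\ne u$ on level $r$. This proves the claim.

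The events "$v$ is a decoy" and "$v$ is active" depend only on $x_u$. Their prior probabilities are $1/d_r$ and $\xi/d_r$, respectively, where

$$\xi=(d_r-1)T_r/K_r=K_{r+1}/K_r\le1.$$

By Lemma 7, the law of $x_u$ given $G$ is at distance $b_u=\Delta_{r-1}(u,\mathcal D_r\cup\{u\})$ from its prior. Therefore

$$\Pr[v\text{ active}\mid G]\le\xi\Pr[v\text{ decoy}\mid G]+2b_u .$$

Multiply by $\Phi_v\in[0,1]$, take expectations over the event that $u$ is active, and sum over $u$ and $v$. This gives

$$\mathbb E\sum_{v\text{ active}}\Phi_v\le\xi\,\mathbb E\sum_{v\text{ decoy}}\Phi_v+2d_rK_r\eta_{r-1}.$$

Combine this with (6) and (7), divide by $K_{r+1}$, and use $d_r\le2K_{r+1}/T_r$. ∎

*Proof of Theorem 3.* With $s=AL$, Lemma 8 gives

$$\eta_r\le\sqrt{\ell A/A_r}+4A_r^{3q+1}\eta_{r-1}.$$

We show by induction that $\eta_r\le A_r^{-1/4}$ for $1\le r<\ell$ and large $A$. The first term is $o(A_r^{-1/4})$, because $A_r\ge A^{32q}$. The second term vanishes for $r=1$. For $r>1$, the hypothesis gives $\eta_{r-1}\le A_r^{-4q}$, so the second term is at most $4A_r^{1-q}\le4/A_r$. In particular, $\eta_{\ell-1}\le A^{-8q}$.

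The output, and hence the set $Y$ of Lemma 6, is determined by $\Pi_{\ell-1}$. Replace $Y$ by the empty set if $|Y|>A^{q+1}T_\ell$. Then $|Y|/L\le A^{1-5q}$.

For an active leaf $v$, condition on $\Pi_{\ell-1}$ and the states outside $\mathcal D_\ell\cup\{v\}$. By Lemma 7, the label of $v$ lies in $Y$ with probability at most $|Y|/L+\Delta_{\ell-1}(v,\mathcal D_\ell\cup\{v\})$. So the expected number of active leaves with labels in $Y$ is at most

$$T_\ell\,(A^{1-5q}+\eta_{\ell-1})\le2T_\ell A^{1-5q}.$$

By Markov's inequality, this number reaches $T_\ell/A^{q+2}$ with probability at most $2A^{3-4q}=o(1)$. The bound holds for every choice of the internal labels and random bits, and hence on average. Lemma 6 completes the proof. ∎

### 4.2 Q2. Memory

The exponent in Theorem 3 decays quickly with $N$. For $\rho_{geo}$, such decay is unavoidable.

**Theorem 4 (Saving One Pass).** *Fix $N\ge2$ and $0<\varepsilon\le1$. With deletions, a $(1+\varepsilon)$-approximation for $\rho_{geo}$ can be found with probability $1-O(L^{-2})$ in $N-1$ passes and $\tilde O\big(L^{1+1/(N(N-2)!)}\big)$ bits.*

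*Proof.* By Lemma 1, it suffices to try vectors that, after renumbering, satisfy $w_1\le\dots\le w_N\le2Lw_1$. Run Algorithm 3 in stages $j=N,\dots,1$. Stage $j$ takes a $w_j$-fine sample, and peels $\{j,\dots,N\}$ if $j>1$. Put $G_j=(w_1\cdots w_j)^{1/j}\le w_j$.

For correct $w$, (1) gives $\rho^*\le4G_N$. By Lemma 5(a), the mass $M$ entering stage $j$ satisfies

$$M^N\le(4G_N)^NL^j\prod_{n>j}\frac{M}{\delta w_n}.$$

Hence $M\le(4/\delta)^NLG_j\le\Gamma LG_j$.

Let $Z=(2L)^{1/(N(N-2)!)}$. If $G_j\le Zw_{j-1}$ for some $j\ge2$, skip one such stage $j$. In stage $j-1$, multiply the sample size and the mass limit by $\lceil Z\rceil$. That sample is still $w_{j-1}$-fine, so Lemma 5 and the extraction argument of Theorem 2 apply as before.

Suppose that no such $j$ exists. Put $\psi_j=\ln(G_j/G_{j-1})$, so that $\ln(w_j/G_j)=(j-1)\psi_j$. Then $\psi_2>\ln Z$, and for $j\ge3$,

$$\psi_j=\ln(G_j/w_{j-1})+(j-2)\psi_{j-1}>(j-2)\psi_{j-1}.$$

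It follows that

$$\ln(w_N/w_1)\ge\ln(w_N/G_{N-1})=N\psi_N>N(N-2)!\,\ln Z=\ln(2L),$$

which is a contradiction. ∎

Let $\gamma_N$ be the infimum of those $\gamma$ for which $N-1$ passes and $O(L^{1+\gamma})$ bits give a $2$-approximation for $\rho_{geo}$ with probability $2/3$, on streams with deletions and $U=2L^3$. Theorems 3 and 4 show that

$$(16N)^{-N}\le\gamma_N\le\frac1{N(N-2)!}.$$

Thus $\gamma_N=N^{-(1+o(1))N}$ as $N\to\infty$.

### 4.3 Q3. Rounds

**Corollary 1 (Additive Rounds).** *Fix a ranked size function of depth $h$ and a ratio $\kappa>1$. For static relations of mass at most $L^3$, exactly $h$ additive rounds of cost $\tilde O(L)$ are necessary and sufficient to find a $\kappa$-approximation with probability $2/3$.*

*Proof.* Sufficiency was shown in Section 3.3. Necessity is trivial for $h=1$. For $h\ge2$, one pass over a stream with deletions simulates one additive round, by adding or subtracting the image of each updated tuple. Storing all the answers takes $\tilde O(L)$ bits. So $h-1$ rounds would contradict Theorem 3. ∎

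The corollary does not restrict MapReduce programs that combine tuples in other ways.

## 5 Conclusion

For tensors of fixed order with polynomially bounded integer updates, we determined how many passes it takes to find a near-densest subtensor in near-linear memory, for every ranked size function.

- **Without deletions,** one pass gives a $(1+\varepsilon)$-approximation.
- **With deletions, or with additive aggregation,** the number of passes or rounds is exactly the depth of the size function. It is $1$ for arithmetic average mass, $j$ for the $j$-th Maclaurin mean, and $N$ for geometric average mass.

Two questions remain open: the exact memory exponent for each smaller number of passes, and the number of passes needed only to estimate the optimal density.

## References

1. K. Shin, B. Hooi, J. Kim, and C. Faloutsos. Detecting group anomalies in tera-scale multi-aspect data via dense-subtensor mining. arXiv:1802.01065.
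2. K. Shin, B. Hooi, and C. Faloutsos. Fast, accurate, and flexible algorithms for dense subtensor mining. *ACM TKDD* 12(3), 2018.
3. K. Shin, B. Hooi, J. Kim, and C. Faloutsos. DenseAlert: Incremental dense-subtensor detection in tensor streams. *KDD*, 2017.
4. R. Kannan and V. Vinay. Analyzing the structure of large graphs. Technical report, 1999.
5. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
6. B. Bahmani, R. Kumar, and S. Vassilvitskii. Densest subgraph in streaming and MapReduce. *PVLDB* 5(5), 2012.
7. A. McGregor, D. Tench, S. Vorotnikova, and H. T. Vu. Densest subgraph in dynamic graph streams. *MFCS*, 2015.
8. H. Esfandiari, M. Hajiaghayi, and D. P. Woodruff. Applications of uniform sampling: Densest subgraph and beyond. *SPAA*, 2016.
9. S. Mitrović and T. Pan. Sparsification framework for directed densest subgraph. arXiv:2610.00846.
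10. L. Chen, C. Liu, R. Zhou, J. Xu, and J. Li. From enumeration to covering: Near-optimal densest P-partite subgraph search over large heterogeneous information networks. arXiv:2608.06906.
11. A. V. Goldberg. Finding a maximum density subgraph. Technical report, 1984.
12. A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.
13. J. Dark and C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. *CCC*, 2020.
14. C. Konrad. Frequent elements with witnesses in data streams. *PODS*, 2021.
15. S. Assadi, G. Kol, and Z. Zhang. Optimal multi-pass lower bounds for MST in dynamic streams. arXiv:2312.04674.
16. S. Assadi, S. Behnezhad, C. Konrad, K. K. Naidu, and J. Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. arXiv:2407.21005.
17. R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
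18. M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canadian Journal of Mathematics* 9, 1957.
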